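# A Necessary and Sufficient Excitation Condition for Adaptive Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the input sequences for which a gradient (LMS-type) adaptive filter converges to the true weight vector from every initial guess and under all noise of finite normalized energy. The only assumption is that $\mu(i)\|u_i\|^2$ stays bounded away from 2. For a filter of length $M$, a test with $M-1$ reduction steps turns the regressors and step-sizes into $M$ nonnegative series. The filter converges if and only if the last series diverges. On a finite record, the same test gives the guaranteed fractional decrease of the noise-free error energy, up to factors that depend only on $M$ and the step-size margin. For $M\ge3$, no condition that is insensitive to constant factors in the eigenvalues of the input Gram matrices can replace the test: there is one input for which LMS fails while every admissible real, constant, nonscalar matrix step-size succeeds. We also prove the endpoint case of the Chen–Guo conjecture on the stochastic-gradient algorithm, under the usual growth assumption and for martingale noise of bounded conditional variance.**

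## I. Introduction

A basic question about an adaptive filter is which inputs allow it to learn. For recursive least squares on noise-free data, the answer is that the smallest eigenvalue of the accumulated Gram matrix must tend to infinity; see [1]. For the least-mean-squares (LMS) algorithm this is not enough. A slowly turning regressor can visit every direction and carry the weight error along with almost no loss.

Sayed and Rupp [2] studied gradient filters without statistical assumptions. From an error-energy bound they deduced convergence under finite-energy noise and persistent excitation; see also [3]. Persistent excitation characterizes uniform exponential convergence [4], [5], but convergence itself requires much less.

Weaker sufficient conditions were found by Barabanov and Ortega [6] and by Praly [7]. They require the divergence of a series built from Gram matrices over successive windows. Reference [6] also gives necessary conditions, which do not match the sufficient ones. Chitour, Mason, and Prandi [8] determined the worst decay rate over a class of persistently exciting inputs. For the stochastic-gradient algorithm, Chen and Guo [9] allowed the condition number of the Gram matrix to grow like $(\ln r_n)^\alpha$, where $r_n$ is the input energy. Yao and Zhang [10] recently extended the admissible range from $\alpha\le1/3$ to $\alpha<1$. The conjectured range is $\alpha\le1$.

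Exact conditions are known in special situations. Hatvani, Krisztin, and Totik [11] treated the scalar damped oscillator, using windows of equal accumulated damping. Kwapień and Mycielski [12] treated the projection algorithm for stationary sequences in Hilbert space. Haller and Szwarc [13] characterized convergence of that algorithm for general sequences through the inverse of an infinite triangular matrix. That inverse is the input–output map of the algorithm itself. To our knowledge, no exact excitation test has been available for arbitrary inputs and arbitrary filter length.

This paper gives such a test. Like the Routh–Hurwitz test, it lowers the dimension by one at each stage. A stage groups the data into windows of about unit energy, removes the dominant direction of each window, and records what is left together with the turning of that direction. The energy bound of [2] is what shows that this simplification changes the relevant energy losses only by constant factors.

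### A. Notation

Data may be complex unless stated otherwise. Regressors $u_i$ are rows, other vectors are columns, and $*$ is the conjugate transpose. For $A\succeq0$ we write $|x|_A^2=x^*Ax$, and $\lambda_j(A)$ is the $j$th largest eigenvalue. Products are denoted by $T_{[a,b]}=T_b\cdots T_a$, and an empty product is $I$.

The letters $C,c$ denote positive constants. The relation $X\asymp Y$ means $cY\le X\le CY$, in the semidefinite order for matrices. In Sections III and IV and in Appendix A, these constants depend only on the dimension and on the number $L$ defined below, unless stated otherwise. They never depend on the length of the record.

## II. The Gradient Recursion and the Data Model

Let $d(i)=u_iw+v(i)$, where $w\in\mathbb C^M$ is unknown. For $i\ge1$ consider

$$w_i=w_{i-1}+\mu(i)u_i^*[d(i)-u_iw_{i-1}],\tag{1}$$

where, for some fixed $0<\eta\le1$,

$$\mu(i)\ge0,\qquad \mu(i)\|u_i\|^2\le2-\eta.\tag{2}$$

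The weight error $x_i=w-w_i$ satisfies

$$x_i=T_ix_{i-1}-\mu(i)u_i^*v(i),\qquad T_i=I-A_i,\qquad A_i=\mu(i)u_i^*u_i.\tag{3}$$

We call the filter *convergent* if $w_i\to w$ for every $w_0$ and every noise sequence with $\sum_i\mu(i)|v(i)|^2<\infty$. This is the property established under persistent excitation in [2, Theorem 2].

Three questions are addressed.

1. How much error energy does a given finite record remove (Theorem 1)?
2. Which infinite records make the filter convergent (Theorems 2 and 3)?
3. Does the answer change when a matrix step-size is used (Theorem 4)?

## III. Energy Bounds and Comparison Relations

We need a class of updates that contains (3) and is preserved when steps are merged. For $L\ge1$, say that a square matrix $T$ is *$L$-governed* by $A\succeq0$ if, for all $x,y$,

$$\|x\|^2-\|Tx\|^2\ge L^{-1}|x|_A^2,\qquad |y^*(I-T)x|\le L|x|_A|y|_A.\tag{4}$$

Two examples will be used.

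- The step $T_i$ in (3) is $(1/\eta)$-governed by $A_i$, because its energy loss is $(2-\mu(i)\|u_i\|^2)|x|_{A_i}^2$.
- If $0\preceq T\preceq I$ and $I-T\asymp A$, then $T$ is $C$-governed by $A$. This follows from $I-T^2\succeq I-T$ and the Cauchy–Schwarz inequality.

The first inequality in (4) gives $A\preceq LI$. The second gives

$$\|x\|^2-\|Tx\|^2\le2\,\mathrm{Re}\,x^*(I-T)x\le2L|x|_A^2.\tag{5}$$

By duality it also gives

$$(I-T)x=A^{1/2}f\quad\text{for some } f \text{ with }\|f\|\le L|x|_A.\tag{6}$$

In particular, $|Tx|_A\le(1+L^2)|x|_A$. For any vector $f$, therefore,

$$\|Tx+A^{1/2}f\|^2\le\|x\|^2-L^{-1}|x|_A^2+2(1+L^2)|x|_A\|f\|+L\|f\|^2.$$

Suppose each $T_i$ is $L$-governed by $A_i$ and $x_i=T_ix_{i-1}+A_i^{1/2}f_i$. Absorbing the cross term and summing yields

$$\|x_n\|^2+\frac1{2L}\sum_{i=1}^n|x_{i-1}|_{A_i}^2\le\|x_0\|^2+C\sum_{i=1}^n\|f_i\|^2.\tag{7}$$

This is the energy bound of [2], [3] in the present setting. It applies to (3) with $\|f_i\|^2\le\mu(i)|v(i)|^2$.

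The next two lemmas are related to the classical invariance of observability under output injection [4]. The first treats the difference between two algorithms as noise.

**Lemma 1 (Comparison):** If $T_i$ and $S_i$ are both $L$-governed by $A_i$, then on every interval

$$I-T_{[a,b]}^*T_{[a,b]}\asymp I-S_{[a,b]}^*S_{[a,b]}.$$

*Proof:* Start $x_i=T_ix_{i-1}$ and $y_i=S_iy_{i-1}$ from the same vector. Their difference starts at zero and obeys

$$z_i=S_iz_{i-1}+(T_i-S_i)x_{i-1}.$$

By (6), the last term is $A_i^{1/2}f_i$ with $\|f_i\|\le2L|x_{i-1}|_{A_i}$. Applying (7) to $z_i$ and using $y_i=x_i-z_i$ gives

$$\sum|y_{i-1}|_{A_i}^2\le C\sum|x_{i-1}|_{A_i}^2.$$

By (4) and (5), these sums are comparable to the energy losses of the two trajectories. Interchanging $T$ and $S$ completes the proof. ∎

**Lemma 2 (Merging):** Let $T_i$ be $L$-governed by $A_i$ for $1\le i\le n$, and let $G=\sum A_i$ have trace at most $h$. Then $T_{[1,n]}$ is governed by $G$, with a constant that depends only on $L$ and $h$.

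*Proof:* Put $x_i=T_{[1,i]}x$ and $\epsilon^2=\sum|x_{i-1}|_{A_i}^2$. By (4) and the Cauchy–Schwarz inequality,

$$|y^*(x-x_i)|\le L\epsilon|y|_G.\tag{8}$$

Hence $\|x-x_i\|\le L\epsilon\sqrt h$, and

$$|x|_G\le\epsilon+\Big(\sum_i\operatorname{tr}A_i\,\|x-x_{i-1}\|^2\Big)^{1/2}\le(1+Lh)\epsilon.$$

Since $\|x\|^2-\|x_n\|^2\ge\epsilon^2/L$, the first inequality in (4) follows.

Next, (8) with $y=x$ gives

$$\epsilon^2/L\le2\,\mathrm{Re}\,x^*(x-x_n)\le2L\epsilon|x|_G.$$

Thus $\epsilon\le2L^2|x|_G$. Substituting this in (8) gives the second inequality. ∎

## IV. The Excitation Test

The projection algorithm suggests how to lower the dimension. Suppose $\|u_i\|=1$ and $\mu(i)=1$. After step $i$, the noise-free error lies in the hyperplane $\ker u_i$. The next step contracts one direction of this hyperplane by the cosine of the angle between $u_i$ and $u_{i+1}$, and rotates the hyperplane onto $\ker u_{i+1}$. In coordinates that follow these rotations, the error obeys a gradient recursion in dimension $M-1$. Lemmas 1 and 2 allow a general filter to be treated in the same way.

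### A. The Derived Sequence

Let $(A_i)$ be a finite or infinite sequence of $m\times m$ positive-semidefinite matrices, with $m\ge2$. Its *derived sequence* $(A_k')$, of size $(m-1)\times(m-1)$, is constructed as follows.

1. **Windows.** Read the sequence in order, and close a window as soon as the traces in it sum to at least 1. Attach any terms that remain to the last window. If no window closes, use the whole sequence as one window. Let $G_k$ be the sum of the $A_i$ in window $k$.

2. **Dominant directions.** Let $p_k$ be a unit eigenvector of $G_k$ for its largest eigenvalue. Choose the phases so that $c_k=p_{k+1}^*p_k\ge0$. If there is a last window $K$, set $p_{K+1}=p_K$.

3. **Moving coordinates.** Let the columns of $Q_1$ be an orthonormal basis of $p_1^\perp$, and set
$$t_k=Q_k^*p_{k+1},\qquad Q_{k+1}=Q_k-\frac{(p_k+p_{k+1})t_k^*}{1+c_k}.\tag{9}$$

4. **Output.** Set
$$A_k'=Q_k^*G_kQ_k+t_kt_k^*.\tag{10}$$

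Using $\|t_k\|^2=1-c_k^2$, one checks inductively that

$$Q_{k+1}^*Q_{k+1}=I,\qquad p_{k+1}^*Q_{k+1}=0,\qquad Q_{k+1}^*Q_k=I-\frac{t_kt_k^*}{1+c_k}.\tag{11}$$

Formula (9) applies the direct rotation [14] from $p_k$ to $p_{k+1}$. It is a discrete form of Kato's parallel transport [15]. The first term in (10) is the excitation off the dominant direction. The second is the excitation produced by the turning of that direction.

Start from $A_i^{(1)}=A_i$ in dimension $M$, and let $A^{(j+1)}$ be the derived sequence of $A^{(j)}$. The *excitation sums* are

$$\mathcal E_j=\sum_k\operatorname{tr}A_k^{(j)}\in[0,\infty],\qquad 1\le j\le M.\tag{12}$$

If $\mathcal E_j$ is finite, there are finitely many windows at level $j$, so all later sums are finite. The results below hold however the choices left open in the construction are made.

### B. Two-Sided Bounds

For a contraction $X$, define

$$\delta_j(X)=\lambda_j(I-X^*X).$$

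This is the largest fraction of energy that $X$ removes from every vector in some $j$-dimensional subspace. In particular, $\delta_M(X)=1-\|X\|^2$ when $X$ is $M\times M$.

Multiplication by a contraction cannot increase a singular value, so $\delta_j(T_{[a,b]})$ cannot decrease when the interval is enlarged. Define

$$V_j(T)=\sup\sum_{[a,b]\in\mathcal P}\delta_j(T_{[a,b]}),$$

where $\mathcal P$ ranges over finite families of disjoint finite intervals.

**Lemma 3 (Reduction):** Let $m\ge2$, and let the $m\times m$ matrices $T_i$ be $L$-governed by $A_i$. Assume that the sequence is finite or that $\sum\operatorname{tr}A_i=\infty$. Then there are matrices $T_k'$, each $C$-governed by $A_k'$, such that

$$V_j(T)\asymp V_{j-1}(T'),\qquad 2\le j\le m.$$

For a sequence of finite length $N$ with $K$ windows, also $\delta_j(T_{[1,N]})\asymp\delta_{j-1}(T'_{[1,K]})$.

The proof is in Appendix A. Iterating the lemma gives the main estimate.

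**Theorem 1:** Let the $M\times M$ matrices $T_i$ be $L$-governed by $A_i$, as is the case for (3) under (2). For a record of finite length $N$ and every $1\le j\le M$,

$$\delta_j(T_{[1,N]})\asymp\min\{1,\mathcal E_j\},\qquad V_j(T)\asymp\mathcal E_j.\tag{13}$$

Moreover,

$$1-C\mathcal E_M\le\|T_{[1,N]}\|^2\le e^{-c\mathcal E_M}.\tag{14}$$

The constants depend only on $M$ and $L$. For an infinite record, $V_j(T)=\infty$ if and only if $\mathcal E_j=\infty$.

*Proof:* Take $j=1$ first. By (5),

$$\delta_1(T_{[a,b]})\le2L\sum_{i=a}^b\operatorname{tr}A_i.$$

By (4), $\delta_1(T_i)\ge\operatorname{tr}A_i/(ML)$. Thus $V_1\asymp\mathcal E_1$, for finite and infinite records. On a finite record, Lemma 2 applied to the first window gives

$$\delta_1(T_{[1,N]})\ge c\operatorname{tr}G_1\ge c\min\{1,\mathcal E_1\}.$$

For $j\ge2$, use Lemma 3 and induction on the dimension. The sum $\mathcal E_j$ of a sequence is the sum $\mathcal E_{j-1}$ of its derived sequence. The only case not covered by the lemma is an infinite record with $\mathcal E_1<\infty$. There $V_j\le V_1<\infty$, and every $\mathcal E_j$ is finite.

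The lower bound in (14) follows from (13). For the upper bound, every disjoint family $\mathcal P$ satisfies

$$\|T_{[1,N]}\|^2\le\prod_{[a,b]\in\mathcal P}\big(1-\delta_M(T_{[a,b]})\big),$$

so that $\|T_{[1,N]}\|^2\le e^{-V_M}$. ∎

### C. Interpretation

Consider the largest number of disjoint intervals on each of which the energy of every error vector is at least halved. This number is at most $2V_M$. It is at least $V_M/2-1$, as one sees by grouping consecutive intervals until their values of $\delta_M$ sum to 1 or more. Up to constants, then, $\mathcal E_M$ counts how many times the filter forgets its state.

The exponential bound in (14) has no matching exponential lower bound. A long run along one axis of the plane, followed by a long run along the other, makes the error very small although it forgets the state only once.

## V. Necessary and Sufficient Convergence Conditions

For an infinite record, let

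$$\mathcal L_m=\{x:\ T_{[m+1,n]}x\to0\text{ as }n\to\infty\}$$

be the subspace that is learned from time $m$ on.

**Theorem 2:** Under (2), the following statements are equivalent.

- a) The filter (1) is convergent.
- b) $\mathcal L_m=\mathbb C^M$ for every $m$.
- c) $\mathcal E_M=\infty$.

More generally, let $(T_i)$ be any sequence that is $L$-governed by $(A_i)$, and let $J$ be the number of infinite sums among $\mathcal E_1,\dots,\mathcal E_M$. Then $\dim\mathcal L_m\ge J$ for every $m$, with equality for all large $m$. If every $T_i$ is invertible, equality holds for all $m$.

*Proof:* The space $\mathcal L_m$ is the preimage of $\mathcal L_{m+1}$ under $T_{m+1}$. Its dimension is therefore nonincreasing in $m$, and constant if the steps are invertible. By Theorem 1, the dimension statement reduces to the following claim: $V_j=\infty$ exactly when $\dim\mathcal L_m\ge j$ for all $m$.

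If $\dim\mathcal L_m\ge j$ for all $m$, we can choose infinitely many successive intervals with $\delta_j\ge1/2$. Hence $V_j=\infty$.

Suppose instead that $\dim\mathcal L_m<j$ for some $m$. The matrices $H_n=T_{[m+1,n]}^*T_{[m+1,n]}$ decrease to a limit whose kernel is $\mathcal L_m$. So there is $\gamma>0$ such that $x^*H_nx\ge\gamma\|x\|^2$ for all $n\ge m$ and all $x\in\mathcal L_m^\perp$. For $a>m$, the subspace $T_{[m+1,a-1]}\mathcal L_m^\perp$ has dimension at least $M-j+1$. The min–max principle on this subspace gives

$$\delta_j(T_{[a,b]})\le\gamma^{-1}\operatorname{tr}(H_{a-1}-H_b).$$

At most $m$ intervals of a disjoint family begin at or before $m$. Thus $V_j\le m+M/\gamma$. This proves the claim, and with it the equivalence of b) and c).

Assume b). By linearity and (7),

$$\|x_n\|\le\|T_{[m+1,n]}x_m\|+C\Big(\sum_{i>m}\mu(i)|v(i)|^2\Big)^{1/2}.$$

Letting $n\to\infty$ and then $m\to\infty$ gives a).

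Assume a), and fix $m$. As in [2, Section IV], the noise $v(i)=-u_ix_{i-1}$ freezes the weights. Use this noise for $i\le m$ and zero noise afterward. Then $x_n=T_{[m+1,n]}x_0$ with $x_0$ arbitrary, which gives b). ∎

The same condition handles noise that does not vanish. Let the regressors and step-sizes be deterministic, and let the noise be zero-mean and uncorrelated, with finite variances and $\mu(i)\mathbb E|v(i)|^2\to0$. By (7), the linear map from $(\sqrt{\mu(i)}v(i))_{m<i\le n}$ to $x_n$ has norm at most $C$. The noise after time $m$ therefore contributes a covariance of at most $C^2\sup_{i>m}\mu(i)\mathbb E|v(i)|^2\,I$. Hence $\mathcal E_M=\infty$ implies $\mathbb E\|x_n\|^2\to0$.

### A. Closed Forms and an Example

The test may be applied to any sequence that governs the steps with a fixed constant. In particular, convergence is unchanged if the $\mu(i)$ are multiplied by factors lying between two positive constants, provided (2) holds for both filters.

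*Two weights.* Let $M=2$ and $\mathcal E_1=\infty$. Then $A_k'=\lambda_2(G_k)+\|t_k\|^2$, and

$$\lambda_2(G_k+G_{k+1})\asymp\lambda_2(G_k)+\lambda_2(G_{k+1})+\|t_k\|^2.$$

For the upper bound, evaluate the quadratic form at the unit vector $Q_k$. For the lower bound, use the superadditivity of the smallest eigenvalue, together with

$$G_k\succeq\tfrac12p_kp_k^*,\qquad \lambda_2(p_kp_k^*+p_{k+1}p_{k+1}^*)=1-c_k\ge\tfrac12\|t_k\|^2.$$

The window traces are bounded above and below. The filter is therefore convergent exactly when

$$\mathcal E_1=\infty\quad\text{and}\quad\sum_k\det(G_k+G_{k+1})=\infty.\tag{15}$$

*Three weights, normalized input.* Let the $u_i$ be real unit vectors in $\mathbb R^3$, with $\eta\le\mu(i)\le2-\eta$. Regard them as the vertices of a spherical polygon with side lengths $\theta_i\in(0,\pi/2)$. Let $\tau_i$ be the signed turning angle between sides $i$ and $i+1$.

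We may take $A_i=u_i^*u_i$. Every first-level window is then a single sample, and (9) is parallel transport along the polygon. With a suitable $Q_1$,

$$A_i'=t_it_i^*,\qquad t_i=\sin\theta_i\begin{bmatrix}\cos\psi_i\\ \sin\psi_i\end{bmatrix},\qquad\psi_i=\tau_1+\dots+\tau_{i-1}.$$

Apply (15) to this planar sequence and expand the determinants by the Cauchy–Binet formula. The filter is convergent exactly when

$$\sum_i\theta_i^2=\infty\quad\text{and}\quad\sum_{i\sim l}\theta_i^2\theta_l^2\sin^2(\psi_l-\psi_i)=\infty.\tag{16}$$

Here $i\sim l$ means that $i<l$ lie in the same or in adjacent windows of the sequence $\sin^2\theta_i$.

For example, take $\theta_i=i^{-a}$ and $\tau_i=i^{-b}$ with $a,b>0$. The first condition in (16) requires $a\le1/2$. In that case a pair of windows starting at a large index $n$ has length of order $n^{2a}$, and its turning angles are of order $n^{-b}$. Its contribution to the second series is of order $\min\{1,n^{4a-2b}\}$. That series thus behaves like $\sum_n\min\{n^{-2a},n^{2a-2b}\}$, and the filter is convergent if and only if

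$$a\le\tfrac12\quad\text{and}\quad b\le a+\tfrac12.$$

### B. Continuous Time

Consider $\dot x=-A(t)x$, where $A(t)\succeq0$ is locally integrable. The case $A=\phi\phi^*$ is the problem studied in [6]. Divide $[0,\infty)$ into successive bounded intervals on which $\int\operatorname{tr}A\le1$. Let $T_i$ be the transition matrix of the $i$th interval, and let $A_i$ be the integral of $A$ over it.

On one such interval, put $\epsilon^2=\int|x(t)|_{A(t)}^2dt$. The energy loss is $2\epsilon^2$, and (8) holds with $L=1$. The proof of Lemma 2 then shows that $T_i$ is governed by $A_i$ with an absolute constant.

By Theorem 2, the dimension of the space of solutions that tend to zero equals the number of infinite excitation sums. In particular, the system is globally asymptotically stable if and only if $\mathcal E_M=\infty$.

### C. The Stochastic-Gradient Algorithm

The algorithm of [9], [10] is (1) with

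$$\mu(i)=1/r_i,\qquad r_n=1+\sum_{i\le n}\|u_i\|^2.$$

Put $R_n=\sum_{i\le n}u_i^*u_i$. Assume that $u_i$ is $\mathcal F_{i-1}$-measurable for some filtration, so that feedback is allowed. Assume also that $v(i)$ is a martingale difference sequence with $\mathbb E(|v(i)|^2\mid\mathcal F_{i-1})\le\sigma^2$. In this setting, a direct energy argument gives a simple way to verify the excitation condition.

**Theorem 3:** Under these assumptions:

- a) $w_n\to w$ almost surely on the event $\{\mathcal E_M=\infty\}$.
- b) Let $\kappa\ge1$ be nondecreasing, with $\int^\infty dt/\kappa(t)=\infty$. Then $\mathcal E_M=\infty$ whenever
$$r_n\to\infty,\qquad r_{n+1}=O(r_n),\qquad\frac{\lambda_1(R_n)}{\lambda_M(R_n)}=O(\kappa(\ln r_n)).\tag{17}$$
- c) If $M\ge2$ and $\kappa\ge1$ is nondecreasing with $\int^\infty dt/\kappa(t)<\infty$, then some deterministic input satisfies (17) and yet convergence fails without noise.

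The choice $\kappa(t)=1+t$ gives the endpoint $\alpha=1$ of the Chen–Guo conjecture. The proof is in Appendix B.

## VI. Algorithms with Matrix Step-Sizes

Following [2, Section VI], consider a constant matrix $D\succ0$ and the recursion

$$w_i=w_{i-1}+Du_i^*[d(i)-u_iw_{i-1}],\qquad\sup_iu_iDu_i^*<2.\tag{18}$$

In the coordinates $D^{-1/2}w$, this is (1) with regressors $u_iD^{1/2}$ and unit step-size. Theorem 2 therefore decides its convergence. Persistent excitation does not depend on $D$, so one might expect the same of convergence.

**Theorem 4:**

- a) For $M=2$ and any given input, (18) is convergent either for all admissible $D$ or for none.
- b) For every $M\ge3$, there is one sequence of real unit regressors with the following property. For real symmetric $0\prec D\prec2I$, the recursion (18) is convergent if and only if $D$ is not a multiple of $I$.

The proof is in Appendix C.

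Take a nonscalar $D$ close to $I$ in part b). Over every finite set of indices, the Gram matrices of $(u_i)$ and $(u_iD^{1/2})$ have corresponding eigenvalues within a factor $1+\varepsilon$ of each other. Nevertheless, LMS fails for the first input and converges for the second. For $M\ge3$, then, a condition on Gram eigenvalues that is insensitive to constant factors cannot be both necessary and sufficient. The test of Section IV retains the missing geometric information through the moving coordinates (9).

## VII. Concluding Remarks

Under the step-size condition (2), the excitation that a gradient filter needs is exactly $\mathcal E_M=\infty$. When this fails, the number of divergent sums is the number of directions that the filter can still learn from a late starting time. On finite records, the same sums determine every eigenvalue of $I-T_{[1,N]}^*T_{[1,N]}$ up to constant factors.

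These constants accumulate over $M-1$ reductions, and we have not tried to control their growth with $M$. The results therefore do not extend to infinite-dimensional filters as they stand. It would be useful to know whether a variant of the test has constants that are polynomial in $M$.

## Appendix A: Proof of Lemma 3

Since $A_i\preceq LI$, every window has trace at most $2+mL$. Let $\Psi_k$ be the product of the $T_i$ over window $k$. By Lemma 2, $\Psi_k$ is $C$-governed by $G_k$. Define

$$B_k=Q_k^*G_kQ_k,\qquad T_k'=(Q_{k+1}^*Q_k)(I+B_k)^{-1}.$$

Both factors of $T_k'$ are Hermitian and lie between $0$ and $I$. By (11) and the second example in Section III, they are $C$-governed by $t_kt_k^*$ and $B_k$, respectively. By Lemma 2, $T_k'$ is $C$-governed by $A_k'$.

**1) Passing to windows.** We show that $V_j(T)\asymp V_j(\Psi)$. Clearly $V_j(T)\ge V_j(\Psi)$. For the reverse bound, fix a disjoint family of intervals.

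Consider first those intervals $\mathcal I$ that lie within window $k$, and put $G_{\mathcal I}=\sum_{i\in\mathcal I}A_i$. Lemma 2 and (5) give $\delta_j(T_{\mathcal I})\le C\lambda_j(G_{\mathcal I})$. Let $P$ project onto the span of orthonormal eigenvectors of $G_k$ belonging to $\lambda_j(G_k),\dots,\lambda_m(G_k)$. By the min–max principle,

$$\sum_{\mathcal I}\lambda_j(G_{\mathcal I})\le\sum_{\mathcal I}\operatorname{tr}(PG_{\mathcal I}P)\le m\lambda_j(G_k)\le C\delta_j(\Psi_k).$$

Summed over $k$, these intervals contribute at most $CV_j(\Psi)$.

Each remaining interval crosses a window boundary. List these intervals in order, and enlarge each to the union of the windows it meets. The odd-numbered enlargements are disjoint, and so are the even-numbered ones. Their total contribution is at most $2V_j(\Psi)$.

**2) Total trace below one.** In this case there is a single window, and

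$$\delta_j(\Psi_1)\asymp\lambda_j(G_1)=\lambda_{j-1}(B_1)\asymp\delta_{j-1}(T_1').$$

Together with step 1, this proves both assertions. From now on, every window has trace at least 1.

**3) Removing the dominant direction.** Define

$$S_k=Q_k(I+B_k)^{-1}Q_k^*.$$

We have

$$G_k=\lambda_1(G_k)p_kp_k^*+Q_kB_kQ_k^*,\qquad 1/m\le\lambda_1(G_k)\le2+mL,$$

and consequently

$$I-S_k=p_kp_k^*+Q_kB_k(I+B_k)^{-1}Q_k^*\asymp G_k.$$

Thus $S_k$ and $\Psi_k$ are both $C$-governed by $G_k$. By Lemma 1, on every interval of windows,

$$\delta_j(\Psi_{[a,b]})\asymp\delta_j(S_{[a,b]}).\tag{19}$$

**4) Lowering the dimension.** The product $S_{[a,b]}$ annihilates $p_a$. In the orthonormal basis $[p_a\ \ Q_a]$, the matrix $I-S_{[a,b]}^*S_{[a,b]}$ is therefore block diagonal with leading entry 1. Hence

$$\delta_j(S_{[a,b]})=\delta_{j-1}(S_{[a,b]}Q_a).$$

Direct multiplication gives

$$T'_{[a,b]}=Q_{b+1}^*S_{[a,b]}Q_a,\qquad S_{[a,b+1]}Q_a=Q_{b+1}(I+B_{b+1})^{-1}T'_{[a,b]}.$$

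Left multiplication by a contraction cannot decrease $\delta_{j-1}$, so

$$\delta_j(S_{[a,b]})\le\delta_{j-1}(T'_{[a,b]})\le\delta_j(S_{[a,b+1]}).\tag{20}$$

If $b=K$ is the last window, the right-hand inequality is not needed. In that case $Q_{K+1}=Q_K$, the range of $S_{[a,K]}$ lies in the range of $Q_K$, and the left-hand inequality is an equality.

After a disjoint family of intervals is extended by one index to the right, it splits into two disjoint families. Thus (20) gives

$$V_j(S)\le V_{j-1}(T')\le2V_j(S).$$

With (19) and step 1, this proves the first assertion. The second follows from (19) and the equality case of (20) on $[1,K]$. ∎

## Appendix B: Proof of Theorem 3

Comparison with integrals gives

$$\sum_{l\ge i}\|u_l\|^2r_l^{-3/2}\le3r_i^{-1/2},\qquad\sum_{i\le l}\|u_i\|^2r_i^{-1/2}\le2r_l^{1/2}.\tag{21}$$

Also $\mu(i)\|u_i\|^2<1$, so (2) holds and every $T_i$ is invertible.

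**a)** As in [9], we use the tail of the noise series. By (21), the martingale $\sum u_i^*v(i)r_i^{-3/4}$ is bounded in $L^2$ and converges almost surely. Summation by parts shows that, almost surely,

$$z_n=\sum_{i>n}u_i^*v(i)/r_i=O(r_{n+1}^{-1/4}).$$

The vector $y_n=x_n-z_n$ satisfies

$$y_n=T_ny_{n-1}-r_n^{-1}u_n^*(u_nz_{n-1}).$$

This is (3) with noise $u_nz_{n-1}$, whose normalized energy is finite by (21). If $\mathcal E_M=\infty$, Theorem 2 applied to the sample path gives $y_n\to0$. Since $z_n$ is the tail of a convergent series, $x_n\to0$.

**b)** Suppose $\mathcal E_M<\infty$. By Theorem 2, some noise-free trajectory satisfies $\|x_n\|\ge\gamma>0$ for all $n$. Put $\epsilon_i=|u_ix_{i-1}|^2/r_i$. By (4), $\sum\epsilon_i\le\|x_0\|^2$.

We have $\|x_l-x_{l-1}\|=\|u_l\|\sqrt{\epsilon_l/r_l}$. The Cauchy–Schwarz inequality and (21) give

$$\|x_n-x_{i-1}\|^2\le3r_i^{-1/2}\sum_{l=i}^n\epsilon_lr_l^{1/2}.$$

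Exchanging the order of summation and using (21) again,

$$\gamma^2\lambda_M(R_n)\le\sum_{i\le n}|u_ix_n|^2\le2\sum_{i\le n}r_i\epsilon_i+2\sum_{i\le n}\|u_i\|^2\|x_n-x_{i-1}\|^2\le14\sum_{l\le n}r_l\epsilon_l.$$

Multiply by $r_n^{-1}-r_{n+1}^{-1}$ and sum over $n$ to obtain

$$\sum_n\lambda_M(R_n)\big(r_n^{-1}-r_{n+1}^{-1}\big)\le14\gamma^{-2}\sum_l\epsilon_l<\infty.\tag{22}$$

On the other hand, $\lambda_1(R_n)\ge(r_n-1)/M$. Under (17), the $n$th term of (22) is therefore, for large $n$, at least

$$c\,\frac{1-r_n/r_{n+1}}{\kappa(\ln r_n)}\ge c'\int_{\ln r_n}^{\ln r_{n+1}}\frac{dt}{\kappa(t)}.$$

These integrals have infinite sum, which contradicts (22).

**c)** Present the coordinate directions in rounds. In round $k$, the first $M-1$ regressors have unit norm, and the last has squared norm $1/\kappa(\ln k)$. During round $k$,

$$k\le r_n\le1+Mk,\qquad\lambda_M(R_n)\ge\frac{k-1}{\kappa(\ln k)},$$

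so (17) holds. Without noise, each round multiplies the last error coordinate by a factor $1-a_k$, where $0<a_k<1$ and $a_k\le1/(k\kappa(\ln k))$. The $a_k$ are summable, so the product of these factors is positive. ∎

## Appendix C: Proof of Theorem 4

**a)** If $\sum\|u_i\|^2<\infty$, then $\mathcal E_1<\infty$ for every $D$. Otherwise, form the windows $G_k$ of the sequence $u_i^*u_i$.

By Lemma 2, the window products of (18), in the coordinates $D^{-1/2}w$, are governed by $sD^{1/2}G_kD^{1/2}$, where $s=1/\lambda_2(D)$. The governing constant is independent of $k$. Each of these matrices has trace at least 1 and so forms a window by itself. By Theorem 2 and (15), convergence is equivalent to

$$s^2\det D\sum_k\det(G_k+G_{k+1})=\infty.$$

This condition does not depend on $D$.

**b)** We use the familiar fact that many closely spaced projections can steer a vector with little loss [16]. The point is that the resulting path depends on $D$.

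Each noise-free step of (18) is nonexpansive in the norm $|\cdot|_{D^{-1}}$. It preserves the norm of $x$ only if $u_ix=0$, and it then fixes $x$.

**1) Transport along an arc.** Let $g=(a,b,t)$, where $a,b\in\mathbb R^M$ are orthonormal and $0<t<1$. Put

$$u(s)=(a\cos s+b\sin s)^*,\qquad b(s)=b\cos s-a\sin s.$$

Present the regressors $u(kt/n)$ for $k=1,\dots,n$, repeating each $n$ times. Let $Z_n$ be the resulting error transition matrix.

The $n$ repetitions of a regressor $u$ produce the projection $P_u=I-Du^*u/(uDu^*)$ up to an error $O(q^n)$, where $q=\|I-D\|<1$. If $u(s)x=0$, then

$$P_{u(s+h)}x=x-h\,\frac{Du(s)^*\,u'(s)x}{u(s)Du(s)^*}+O(h^2\|x\|).$$

This is a consistent one-step scheme for a linear differential equation, and $nq^n\to0$. Hence $Z_nb\to\xi(t)$, where

$$\xi'(s)=-\frac{Du(s)^*\,u'(s)\xi(s)}{u(s)Du(s)^*},\qquad\xi(0)=b.$$

Say that $g$ *detects* $D$ if $\xi(t)$ is not parallel to $b(t)$. For fixed $D$, this is an open condition on $g$.

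Every nonscalar $D$ is detected by some $g$. To see this, choose a unit vector $a$ that is not an eigenvector of $D$. Since $M\ge3$, there is a unit vector $b$ orthogonal to both $a$ and $Da$. Then $\xi'(0)=-Da/(a^*Da)$ lies outside $\operatorname{span}(a,b)$. So does $\xi(t)$ for small $t>0$.

**2) A block that contracts.** Let $W(g,n)$ consist of three parts, in this order: a fixed orthonormal basis of $b^\perp$, the regressors of step 1, and a fixed orthonormal basis of $b(t)^\perp$. Its transition matrix is $K_1Z_nK_0$. The matrix $K_0$ preserves the norm only of multiples of $b$, which it fixes. The same holds for $K_1$ and $b(t)$.

If $g$ detects $D$, then in the operator norm induced by $|\cdot|_{D^{-1}}$,

$$\limsup_{n\to\infty}\|K_1Z_nK_0\|<1.\tag{23}$$

Otherwise, along a subsequence, there would be unit vectors $y_n\to y$ whose images have norms tending to 1. Then $K_0$ would preserve the norm of $y$, making $y$ a multiple of $b$. It would follow that $K_1$ preserves the norm of a nonzero multiple of $\xi(t)$. This contradicts detection.

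**3) The input sequence.** Choose triples $g_l=(a_l,b_l,t_l)$ so that every member of a countable dense set of triples occurs infinitely often. Put $n_l=2^{l+2}$.

Concatenate the blocks $W(g_l,n_l)$, inserting $n_l$ connecting regressors after block $l$. To define these, divide a shortest great-circle arc from $b_l(t_l)$ to $b_{l+1}$ into $n_l$ equal parts. For each successive endpoint, use a unit regressor in the plane of the arc that is orthogonal to that endpoint.

For $D=I$, every step is an orthogonal projection. Starting from $x_0=b_1$, the noise-free error is a positive multiple of $b_l$ at the start of block $l$. Its norm is always at least

$$\prod_{l\ge1}\cos^{2n_l}(\pi/n_l)>0.$$

So the filter is not convergent. For $D=\mu I$ with $0<\mu<2$, the steps are governed by the same matrices $u_i^*u_i$. By Theorem 2, these filters are not convergent either.

If $D$ is nonscalar, some member of the dense set detects it. By (23), infinitely many blocks contract by a fixed factor below 1, and all other steps are nonexpansive. The transition matrices therefore tend to zero from every starting time. By Theorem 2, the filter is convergent. ∎
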